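# Generalized Belief Transport: A Classification of Learners

Claude

*Autonomous unpublished manuscript*

## 1 Materials

**Generalized Belief Transport.** *Generalized belief transport* (GBT) [Wang et al., 2023] places Bayesian, frequentist, cooperative and discriminative learning in one family with three parameters, drawn as a cube. The cube is meant as a map of the possible ways to learn, but it comes from an objective chosen in advance. Other entropies and penalties give other families, and a learner need not optimize anything. This paper derives the space of learners from three qualitative axioms, for any number of agents. For a teacher and a learner who respond to each other, the axioms force the GBT equations.

Formally, take finite sets $\mathcal D$ of data and $\mathcal H$ of hypotheses, a cost matrix $C$, and positive distributions $\eta$ on $\mathcal D$ and $\theta$ on $\mathcal H$. The GBT plan minimizes

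$$\langle C,P\rangle-\epsilon_PH(P)+\epsilon_\eta \mathrm{KL}(P\mathbf 1|\eta)+\epsilon_\theta \mathrm{KL}(P^T\mathbf 1|\theta)\tag{1}$$

over $P\ge0$. Here $H(P)=-\sum(P\log P-P)$, $\mathrm{KL}(p|q)=\sum(p\log(p/q)-p+q)$, and an infinite weight is a hard constraint. The normalized rows of $P$ are the learner's posteriors $L(h|d)$. Its normalized columns are the teaching distributions $T(d|h)$. The following form is known from [Chizat et al., 2018a]:

**Proposition S.1.** *For $\epsilon_P\in(0,\infty)$ and $\epsilon_\eta,\epsilon_\theta\in[0,\infty]$, the GBT plan satisfies*

$$P\propto\mathrm{diag}(u)K\,\mathrm{diag}(v),\qquad u\propto\Big(\frac{\eta}{Kv}\Big)^{a},\qquad v\propto\Big(\frac{\theta}{K^Tu}\Big)^{b},\tag{2}$$

*where $K=e^{-\tau C}$, $\tau=1/\epsilon_P$, $a=\epsilon_\eta/(\epsilon_\eta+\epsilon_P)$ and $b=\epsilon_\theta/(\epsilon_\theta+\epsilon_P)$.*

**Learning Rules.** Fix $N\ge2$ agents. A *problem* $X$ consists of nonempty finite sets $S_1,\dots,S_N$, a real cost $C$ on the set of *cells* $S=\prod_iS_i$, and a positive distribution $\mu_i$ on each $S_i$. A *profile* is a list $Q=(Q_1,\dots,Q_N)$ of distributions on $S$ such that the $i$-th marginal of $Q_i$ is $\mu_i$. Zero entries are allowed. A *rule* assigns a profile $Q^X$ to every problem.

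For $N=2$, a rule is any way of producing a learner and a teacher from $(C,\eta,\theta)$, through $Q_1=\eta(d)L(h|d)$ and $Q_2=\theta(h)T(d|h)$.

**Axioms.** The product $X\otimes\tilde X$ has sets $S_i\times\tilde S_i$, cost $C(s)+\tilde C(\tilde s)$ and marginals $\mu_i\otimes\tilde\mu_i$. We treat products as associative. A *blur* is a doubly stochastic matrix $G$ on $S$ with $G(s,s')=0$ unless $C(s)=C(s')$.

- **(C) Continuity.** For fixed sets, $Q^X$ is continuous in $(C,\mu_1,\dots,\mu_N)$.
- **(I) Independence.** $Q_i^{X\otimes\tilde X}=Q_i^X\otimes Q_i^{\tilde X}$ for every $i$.
- **(A) Admissibility.** Each $Q=Q^X$ is *admissible*: if $G$ is a blur and $QG=(Q_1G,\dots,Q_NG)$ is a profile, then $QG=Q$.

A blur preserves each agent's distribution of costs. It cannot increase any data-processing divergence between two beliefs, and it raises the entropy of every belief it changes. So (A) only excludes improvements that cost nothing. It is vacuous for a cost without ties.

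**Hierarchical Transport.** For a set $B$ of agents, call exponents $(a_i)_{i\in B}$ *allowed* if they are nonzero, have a common sign $\sigma\in\{\pm1\}$, and the matrix

$$A_{ii}=1/|a_i|,\qquad A_{ij}=\sigma\quad(i\ne j)\tag{3}$$

is positive semidefinite. Every vector in $(0,1]^B$ is allowed. A pair $(a,b)$ is allowed exactly when $0<ab\le1$. For a single agent we set $a_i=1$. A *hierarchical transport rule* is a rule of the following form.

> **Algorithm 1** Hierarchical Transport
>
> **parameters:** an ordered partition of the agents into *tiers*. Write $B^-$ for the union of the tiers before $B$. Each tier $B$ has allowed exponents $(a_i)_{i\in B}$ and real numbers $\tau_B$ and $(\beta_{Bk})_{k\in B^-}$.
>
> **for** each tier $B$, in order:
>
> 1. Set $K_B=e^{-\tau_BC}\prod_{k\in B^-}Q_k^{\beta_{Bk}}$.
> 2. Find $t_j:S_j\to\mathbb R$, $j\in B$, such that each distribution below has $j$-th marginal $\mu_j$:
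>
> $$Q_j(s)\propto K_B(s)\exp\Big(t_j(s_j)+\sum_{i\in B\setminus j}a_it_i(s_i)\Big).\tag{4}$$
>
> **output:** $(Q_1,\dots,Q_N)$.

With $u_j=e^{a_jt_j}$, step 2 is the multi-marginal version of (2).

**Main Results.** Theorem 5 shows that *the rules satisfying (C), (I) and (A) are exactly the hierarchical transport rules*. For two agents these are the equations (2) with $0<ab\le1$, together with two families in which one agent ignores the other (Corollary 6). The range $0<ab\le1$ contains learners outside the cube. Three further theorems complete the picture.

- Among transport models with an arbitrary Schur-convex regularizer and arbitrary data-processing penalties, (C) and (I) leave only the GBT plans (Theorem 8).
- Under a nondegeneracy assumption, (I) follows from the weaker requirement that an unrelated problem does not alter inferences about the present one (Theorem 9).
- A version holds for one fixed problem and its replicas, without continuity (Theorem 10).

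Continuity excludes the discriminative face $\epsilon_P=0$. Discontinuous rules are not classified here.

**Earlier Work.** Wang et al. [2020] identify cooperative communication with entropic optimal transport, and Wang et al. [2023] locate known learners in the cube. Neither gives a converse. Profiles of two agents are the semi-couplings of Chizat et al. [2018b].

Axioms for minimum relative entropy go back to Shore and Johnson [1980] and Csiszár [1991]; see Trésor et al. [2026] for a recent treatment. Balinski and Demange [1989] axiomatize matrix scaling. These works select one distribution under prescribed constraints. Mu et al. [2021], Farooq et al. [2024] and Balsubramani [2026] characterize additive divergences or compare given experiments in large samples. We assume no numerical functional.

The closest results are those of Sandomirskiy et al. [2026a,b], who derive logit choice and logit equilibrium from product axioms. Our use of small test problems and Cauchy's equation in Proposition 3 follows their method. The additional difficulty here is that the agents' conditional distributions constrain one another. Lemma S.2 is a duality argument in the style of Afriat [1967]. The sign-reversal condition in Proposition 4 is of the kind used by Gale and Nikaidô [1965], and the replication in Theorem 10 is modeled on Debreu and Scarf [1963]. We know of no earlier axiomatic derivation of unbalanced entropic transport.

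## 2 Proofs

**Proposition 1.** *Let the exponents of $B$ be allowed and let $K_B$ be any positive function on $S$. Exactly one family $(Q_j)_{j\in B}$ has the form (4) and the required marginals. It depends continuously on $K_B$ and the marginals.*

*Proof.* Write $K=K_B$.

**Existence.** The marginal conditions say that, up to an additive constant,

$$t_j(x)=\log\mu_j(x)-\log\sum_{s:\,s_j=x}K(s)\exp\sum_{i\in B\setminus j}a_it_i(s_i).\tag{5}$$

For every $t$, the oscillation (maximum minus minimum) of the right side is at most $\operatorname{osc}\log\mu_j+\operatorname{osc}\log K$. Subtracting its mean over $x$ gives a continuous map into a compact convex set. Brouwer's theorem provides a fixed point.

**A convex potential.** The function $\Lambda_i(x)=|a_i|\int_0^xe^{(a_i-1)y}dy$ is an increasing diffeomorphism from $\mathbb R$ onto an open interval. On the product of these intervals, define

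$$\Psi\big((\Lambda_i(\xi_i))_{i\in B}\big)=\sigma\exp\sum_{i\in B}a_i\xi_i.$$

Differentiating $\Psi$ with respect to its own arguments gives

$$\partial_j\Psi=\exp\Big(\xi_j+\sum_{i\ne j}a_i\xi_i\Big),\qquad \partial_j\partial_k\Psi=e^{\sum_ia_i\xi_i}\,e^{(1-a_j)\xi_j}A_{jk}\,e^{(1-a_k)\xi_k}.$$

Thus $\Psi$ is convex, and

$$D(\lambda',\lambda):=\Psi(\lambda')-\Psi(\lambda)-\nabla\Psi(\lambda)\cdot(\lambda'-\lambda)\ge0.$$

If equality holds, then $\lambda'$ minimizes $D(\cdot,\lambda)$ on an open set, so $\nabla\Psi(\lambda')=\nabla\Psi(\lambda)$.

For a solution $t$, put $\lambda_j=\Lambda_j\circ t_j$ and $\lambda(s)=(\lambda_j(s_j))_{j\in B}$. There are constants $Z_j>0$ with

$$K(s)\,\partial_j\Psi(\lambda(s))=Z_jQ_j(s).\tag{6}$$

**Uniqueness.** Adding a constant to $t_j$ changes none of the distributions. Since $\Lambda_j$ is increasing and vanishes at $0$, we can therefore arrange that $\langle\mu_j,\lambda_j\rangle=0$ for all $j$. For two solutions normalized in this way, (6) gives

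$$\sum_sK(s)\big[D(\lambda'(s),\lambda(s))+D(\lambda(s),\lambda'(s))\big]=\sum_j(Z_j'-Z_j)\langle\mu_j,\lambda_j'-\lambda_j\rangle=0.$$

The gradients agree at every cell, so $Q_j'=Q_j$.

**Continuity.** Along a convergent sequence of inputs, the mean-zero solutions of (5) stay bounded. Every limit point solves the limiting system, and uniqueness finishes the proof. □

**Proposition 2.** *Every hierarchical transport rule satisfies (C), (I) and (A).*

*Proof.* We argue by induction over the tiers. Proposition 1 gives (C). If the earlier beliefs factor over a product of problems, so does $K_B$. The sum of the two solutions of (5) then solves the product problem, and uniqueness gives (I).

For (A), let $G$ be a blur such that $QG$ is a profile. Call $(s,s')$ an edge if $G(s,s')>0$. Suppose every $Q_k$ with $k\in B^-$ is constant along edges. Then so is $K_B$. By double stochasticity and (6),

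$$\sum_{s,s'}K_B(s)G(s,s')D(\lambda(s'),\lambda(s))=-\sum_{j\in B}Z_j\sum_s(Q_jG-Q_j)(s)\lambda_j(s_j)=0.\tag{7}$$

The last equality holds because $Q_jG$ and $Q_j$ have the same $j$-th marginal. Hence $\nabla\Psi(\lambda(s))$ is constant along edges, and so is each $Q_j$ with $j\in B$. This gives $Q_jG=Q_j$ and completes the induction. □

We now turn to the converse.

**Notations.** Theorem 10 will need a weighted form of admissibility. Given positive weights $\rho$ on $S$, a *$\rho$-blur* is a Markov matrix $G$ with $\rho G=\rho$ that connects only cells of equal cost. Define *$\rho$-admissible* accordingly, and put $z(s)=(Q_i(s)/\rho(s))_{i\le N}$. Outside Lemma S.2 and Theorem 10, $\rho\equiv1$ and $z=Q$.

Write $S_{-i}=\prod_{k\ne i}S_k$. An *$i$-pair* is a pair of cells that agree outside coordinate $i$.

**Lemma S.2.** *If $Q$ is $\rho$-admissible, there are $\psi:S\to\mathbb R$ and $\lambda_i:S_i\to\mathbb R$ such that, whenever $C(s)=C(s')$,*

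$$\psi(s')-\psi(s)\ge\sum_iz_i(s)\big(\lambda_i(s_i')-\lambda_i(s_i)\big),\tag{8}$$

*with strict inequality if $z(s)\ne z(s')$.*

*Proof.* Consider arrays indexed by ordered pairs of cells of equal cost. As $(\psi,\lambda)$ varies, the left side of (8) minus its right side ranges over a linear space $V$ of such arrays.

Let $f\ge0$ be orthogonal to $V$. Orthogonality to the $\psi$ terms says that inflow equals outflow at every cell. After scaling $f$ down and enlarging its diagonal, we have $f(s,s')=\rho(s)G(s,s')$ for a $\rho$-blur $G$. Orthogonality to the $\lambda_i$ terms says that $Q_iG$ has $i$-th marginal $\mu_i$. So $QG=Q$, and

$$\sum_{s,s'}f(s,s')\big(z_i(s)-z_i(s')\big)^2=2\langle Q_i,z_i\rangle-2\langle Q_iG,z_i\rangle=0.$$

Thus $f$ vanishes on each pair with $z(s)\ne z(s')$. By Farkas' lemma, for each such pair $V$ contains a nonnegative array that is positive there. Add these arrays. □

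Call $(\psi,\lambda)$ a *certificate*. Adding (8) to its reverse shows that, for cells of equal cost with $z(s)\ne z(s')$,

$$\sum_i\big(z_i(s')-z_i(s)\big)\big(\lambda_i(s_i')-\lambda_i(s_i)\big)>0.\tag{9}$$

For an $i$-pair of equal cost only one term remains, which gives two properties.

- **Tie property.** If $z_i(s)=z_i(s')$, then $z(s)=z(s')$.
- **Order property.** If $z_i(s')>z_i(s)$, then $\lambda_i(s_i')>\lambda_i(s_i)$.

**Proposition 3.** *Suppose a rule satisfies (C), (I) and (A). Then all its beliefs are positive. There are reals $\tau_1,\dots,\tau_N$ and a matrix $W=(w_{ji})$ with unit diagonal, both independent of the problem, such that in every problem*

$$\log Q_j(s)=-\tau_jC(s)+\sum_iw_{ji}t_i(s_i)+\gamma_j\tag{10}$$

*for some functions $t_i$ and constants $\gamma_j$.*

*Proof.* Step 1: two-cell problems. Let $E_i(c,r)$ have $S_i=\{0,1\}$ and singletons elsewhere, costs $0$ and $c$, and $\mu_i(1)/\mu_i(0)=e^r$. Denote its beliefs by $q_j^{c,r}$. Necessarily $q_i^{c,r}=\mu_i$.

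Take an $i$-pair in any problem $X$ with $C(s')-C(s)=c$ and $Q_i(s')=e^rQ_i(s)$. In $X\otimes E_i(c,r)$, the cells $(s,1)$ and $(s',0)$ form an $i$-pair of equal cost on which agent $i$ has a tie. Therefore

$$Q_j(s)\,q_j^{c,r}(1)=Q_j(s')\,q_j^{c,r}(0)\qquad\text{for all }j.\tag{11}$$

The tie property makes $q_j^{0,0}$ uniform, so $q_j^{c,r}$ is positive near the origin. Apply (11) to the all-zero and all-one cells of $E_i(c/n,r/n)^{\otimes n}$ with $n$ large. This shows that every $q_j^{c,r}$ is positive.

Applying (11) to $E_i(c,r)\otimes E_i(c',r')$ shows that the log-odds of $q_j^{c,r}$ are additive in $(c,r)$. By continuity,

$$\log\big(q_j^{c,r}(1)/q_j^{c,r}(0)\big)=-\kappa_{ji}c+w_{ji}r,\qquad \kappa_{ii}=0,\quad w_{ii}=1.\tag{12}$$

Step 2: rectangles. View $Q_i$ as a matrix with rows $S_i$ and columns $S_{-i}$. For a rectangle with rows $x,x'$ and columns $y,y'$, write

$$\Box C=C(x',y')-C(x,y')-C(x',y)+C(x,y).$$

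**Claim:** If $\Box C=0$, then $Q_i(x',y')Q_i(x,y)=Q_i(x,y')Q_i(x',y)$.

Otherwise, after exchanging $y$ and $y'$ if necessary, the left side is larger. Then some real $r$ satisfies

$$e^rQ_i(x',y')>Q_i(x,y'),\qquad e^rQ_i(x',y)<Q_i(x,y).$$

Multiply the problem by $E_i(c,r)$ with $c=C(x,y)-C(x',y)$. The rows $(x,0)$ and $(x',1)$ now have equal cost in each of the two columns, but $Q_i$ orders them oppositely there. This contradicts the order property and proves the claim.

Fix $k\ne i$. Let $F_i(c)$ have $S_i=S_k=\{0,1\}$, singletons elsewhere, uniform marginals and cost $c\,s_is_k$. At $c=0$, the blur with all entries equal forces uniform beliefs. Hence $\phi(c)=\Box\log Q_i^{F_i(c)}$ is defined and continuous near $0$.

Rectangles in two problems combine, corner by corner, into a rectangle of the product, and their values of $\Box C$ add. The claim, applied to $F_i(c)\otimes F_i(c')\otimes F_i(-c-c')$, gives $\phi(c)+\phi(c')+\phi(-c-c')=0$ near $0$. Thus $\phi(c)=-\tau_ic$ near $0$ for some $\tau_i$.

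Now combine any rectangle having $\Box C=c$ with $n$ copies of $F_i(-c/n)$, for $n$ large. The claim says that the corresponding minor of the entrywise product $e^{\tau_iC}Q_i$ vanishes. This matrix has no zero row, so

$$Q_i(s)=e^{-\tau_iC(s)+t_i(s_i)}g_i(s_{-i})$$

with $t_i$ real and $g_i\ge0$.

Step 3: assembly. Write $\Delta$ for the increment along an $i$-pair. By Step 2, (11) applies with $r=-\tau_i\Delta C+\Delta t_i$. Together with (12), it gives

$$Q_j(s')=Q_j(s)\exp(-\tau_{ji}\Delta C+w_{ji}\Delta t_i),\qquad\tau_{ji}=\kappa_{ji}+w_{ji}\tau_i.$$

Any two cells are joined by a chain of such pairs, so $Q_j>0$. For $i\neq j$, take $S_i=S_j=\{0,1\}$ and $C=s_is_j$. Comparing the two routes from $(0,0)$ to $(1,1)$ gives $\tau_{ji}=\tau_{jj}=\tau_j$. Equation (10) follows. □

When $C=0$, each $Q_j$ in (10) is a product distribution, so $t_j=\log\mu_j$ up to a constant. We can therefore prescribe the functions $t_j$ and use them to test $W$.

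**Proposition 4.** *In the setting of Proposition 3, the agents can be arranged in tiers with the following properties.*

*(a) If $j$ is in a later tier than $i$, then $w_{ij}=0$. If $i,j$ share a tier, then $w_{ik}=w_{jk}$ for all $k\ne i,j$.*

*(b) Each tier $B$ has allowed exponents with $w_{ji}=a_i$ for distinct $i,j\in B$.*

*(c) For $j\in B$, the vector $(w_{jk})_{k\in B^-}$ is in the row space of the submatrix $W_{B^-B^-}$.*

*(d) The number $\tau_j$ is constant on each tier.*

*Proof.* Step 1: no sign reversal. We show that

$$\xi_j(W\xi)_j\le0\text{ for all }j\quad\Longrightarrow\quad W\xi=0.\tag{13}$$

Take zero cost, $S_j=\{0,\xi_j\}\subset\mathbb R$ and $\mu_j(x)\propto e^x$. The set $S_j$ is a singleton if $\xi_j=0$. Then $Q_j(s)\propto e^{(Ws)_j}$, and the order property makes each $\lambda_j$ increasing. For the cells $0$ and $\xi$, every term of (9) is nonpositive. So $Q(0)=Q(\xi)$, which is (13).

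Step 2: circulation around a square. Let $X_n$ have zero cost, $S_i=\{0,1/n,\dots,1\}$ and $\mu_i(x)\propto e^x$. Take a certificate and absorb the normalizing constants of the $Q_i$ into the $\lambda_i$. Then (8) holds with $z_i(s)=e^{(Ws)_i}$. Put

$$m_i=\sum_{l=0}^{n-1}e^{l/n}\Big(\lambda_i\big(\tfrac{l+1}n\big)-\lambda_i\big(\tfrac ln\big)\Big)>0.$$

Apply (8) in both directions to consecutive cells of a line in direction $i$. The total increment of $\psi$ along that line lies between $m_i\exp\sum_{k\ne i}w_{ik}s_k$ and $e^{1/n}$ times this number.

Fix the coordinates $y_k$ for $k\ne i,j$. The two routes along the boundary of the $(i,j)$ square have equal increments, so

$$m_i(e^{w_{ij}}-1)e^{\sum_kw_{ik}y_k}=m_j(e^{w_{ji}}-1)e^{\sum_kw_{jk}y_k}+O\Big(\frac{m_i+m_j}n\Big).\tag{14}$$

The sums run over $k\ne i,j$, and the implied constant depends only on $W$.

Pass to a subsequence along which all ratios $m_i/m_j$ converge in $[0,\infty]$. If $m_j/m_i\to0$, then (14) gives $w_{ij}=0$. If the limit is finite and positive, taking $y=0$ shows that $w_{ij}$ and $w_{ji}$ are either both zero or both nonzero with the same sign. In the latter case, call $i$ and $j$ *linked*.

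For linked agents, comparing $y=0$ with the $k$-th unit vector gives $w_{ik}=w_{jk}$ for every $k\ne i,j$. In particular, two distinct agents linked to $j$ are linked to each other. So being equal or linked is an equivalence relation. Take its classes as tiers and list them by decreasing order of magnitude of $m_i$, breaking ties arbitrarily. This proves (a).

Step 3: exponents and pooling. In a tier with at least two agents, Step 2 gives $w_{ji}=a_i\ne0$ for $j\ne i$, with a common sign. Hence $W_{BB}\,\mathrm{diag}(1/|a_i|)$ is the symmetric matrix $A$ of (3).

Suppose $A\zeta=-\nu\zeta$ with $\nu>0$ and $\zeta\ne0$. Put $\xi_i=\zeta_i/|a_i|$ on $B$ and $\xi_i=0$ elsewhere. This vector violates (13), which proves (b).

Next, let $\xi$ be supported on $B^-$ with $W_{B^-B^-}\xi=0$. All products $\xi_j(W\xi)_j$ vanish, so $W\xi=0$. Thus $(w_{jk})_{k\in B^-}$ annihilates the kernel of $W_{B^-B^-}$. This proves (c).

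Step 4: a common temperature. Let $i,j$ be linked. Then $|w_{ij}w_{ji}|\le1$ by (b). Let $Y$ have $S_i=S_j=\{0,1\}$, singletons elsewhere, uniform marginals and cost $\mathbf 1[s_i\ne s_j]$. With $\delta_i=t_i(1)-t_i(0)$, the marginal condition for $Q_i^Y$ reads

$$\delta_i=\varphi_\kappa(w_{ij}\delta_j),\qquad\varphi_\kappa(x)=\log\frac{1+\kappa e^x}{\kappa+e^x},\qquad\kappa=e^{-\tau_i}.\tag{15}$$

The same holds with $i$ and $j$ exchanged. Since $\varphi_\kappa(0)=0$ and $|\varphi_\kappa'|<1$, a nonzero $\delta_i$ would satisfy $|\delta_i|<|w_{ij}\delta_j|\le|\delta_i|$. Hence $\delta_i=\delta_j=0$, and $Q_l^Y\propto e^{-\tau_lC}$ for every $l$.

Flipping both bits of $Y$ therefore preserves the cost and the profile of $X_n\otimes Y$. Average a certificate for this product with its image under the flip. In the averaged certificate, each $\lambda_l$ depends only on the $X_n$ coordinate.

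Apply Step 2 on the two slices where the $Y$ cell is $(0,0)$ and $(0,1)$. Each slice has constant cost, and the numbers $m_i,m_j$ are the same on both. We obtain

$$m_i(e^{w_{ij}}-1)e^{-\tau_ic}=m_j(e^{w_{ji}}-1)e^{-\tau_jc}+O\Big(\frac{m_i+m_j}n\Big),\qquad c=0,1.$$

The case $c=0$ gives $m_i/m_j$ a finite positive limit. The case $c=1$ then gives $\tau_i=\tau_j$. □

**Theorem 5 (Classification).** *For every $N\ge2$, a rule satisfies (C), (I) and (A) if and only if it is a hierarchical transport rule.*

*Proof.* Sufficiency is Proposition 2. For necessity, take the tiers of Proposition 4. By (a) and (c), each tier $B$ has coefficients $\beta_{Bk}$ with $w_{jl}=\sum_{k\in B^-}\beta_{Bk}w_{kl}$ for all $j\in B$ and $l\in B^-$. By (a) and (10),

$$\sum_{l\in B^-}w_{jl}t_l=\sum_{k\in B^-}\beta_{Bk}(\log Q_k+\tau_kC-\gamma_k).$$

Substitute this into (10) and use (b). The result is (4) with $\tau_B=\tau_j-\sum_k\beta_{Bk}\tau_k$, which by (d) does not depend on $j\in B$. □

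**Corollary 6.** *A rule for a learner and a teacher satisfies (C), (I) and (A) if and only if it has one of the following forms, with fixed real parameters.*

*(i) $L$ and $T$ are the conditionals of the solution of (2), with $K=e^{-\tau C}$ and $0<ab\le1$.*

*(ii) $T(d|h)\propto e^{-\tau C(d,h)}$ and $L(h|d)\propto e^{-\tau'C(d,h)}\big(\theta(h)T(d|h)\big)^b$.*

*(iii) $L(h|d)\propto e^{-\tau C(d,h)}$ and $T(d|h)\propto e^{-\tau'C(d,h)}\big(\eta(d)L(h|d)\big)^a$.*

*Proof.* These correspond to the three ordered partitions of two agents. □

**Remark:** Cooperative communication is (i) with $\tau=a=b=1$. For $C=-\log\mathbb P(d|h)$ and $\tau=1$, form (ii) gives $L\propto\mathbb P(d|h)^{\tau'+b}\theta(h)^b$. This is the updating model of Grether [1980], which includes Bayes' rule. Form (iii) includes the literal listener and pragmatic speaker of Frank and Goodman [2012]. The face $a=0$ of the cube lies in (ii), with $\tau'=(1-b)\tau$, and the face $b=0$ lies in (iii).

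Next we identify the cube within the classification. Write $P_{(i)}$ for the $i$-th marginal of $P$. A *transport learner* selects, in each problem, the unique minimizer $P\ge0$ of an objective

$$\Phi\big(\langle C,P\rangle,\ R(P),\ \mathsf d_1(P_{(1)}|\mu_1),\dots,\mathsf d_N(P_{(N)}|\mu_N)\big).\tag{16}$$

We require only that:

- $\Phi$ is nondecreasing in each argument;
- $R(PG)\le R(P)$ for every doubly stochastic $G$;
- $\mathsf d_i(pM|qM)\le\mathsf d_i(p|q)$ for every Markov matrix $M$ on $S_i$;
- the minimizer has positive marginals.

Infinite values are permitted, convexity is not required, and all ingredients may vary with the problem. The induced rule is $Q_i(s)=\mu_i(s_i)P(s)/P_{(i)}(s_i)$.

**Proposition 7.** *Every transport learner satisfies (A).*

*Proof.* Let $G$ be a blur such that $QG$ is a profile. Define a Markov matrix on $S_i$ by drawing $s$ from $P(\cdot|s_i)$, applying $G$, and retaining coordinate $i$. It sends $P_{(i)}$ to $(PG)_{(i)}$ and fixes $\mu_i$. So no argument of $\Phi$ increases when $P$ is replaced by $PG$. Uniqueness gives $PG=P$.

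Put $g=\mu_i/P_{(i)}$. Then

$$\sum_{s,s'}P(s)G(s,s')\big(g(s_i)-g(s_i')\big)^2=2\langle\mu_i,g\rangle-2\langle(Q_iG)_{(i)},g\rangle=0.$$

Consequently $(Q_iG)(s')=g(s_i')(PG)(s')=Q_i(s')$. □

**Theorem 8 (Completeness of the cube).** *The rule induced by a transport learner satisfies (C) and (I) if and only if there are $\tau\ge0$ and $a_1,\dots,a_N\in[0,1]$ such that, in every problem, its plan is proportional to the minimizer of*

$$\tau\langle C,P\rangle-H(P)+\sum_i\frac{a_i}{1-a_i}\mathrm{KL}(P_{(i)}|\mu_i).\tag{17}$$

*For $N=2$ and $\tau>0$, these are exactly the GBT plans with $0<\epsilon_P<\infty$. For $\tau=0$ they are the GBT plans of the zero cost, which are directional limits at $\epsilon_P=\infty$.*

*Proof.* Step 1: the equations of (17). Its minimizer is positive. Stationarity, with Lagrange multipliers when $a_i=1$, gives

$$P\propto e^{-\tau C}\prod_iu_i,\qquad u_j(x)\propto\Big(\mu_j(x)\Big/\sum_{s:\,s_j=x}e^{-\tau C(s)}\prod_{i\ne j}u_i(s_i)\Big)^{a_j}.\tag{18}$$

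These equations determine $P$ up to scale. Indeed, let $B=\{i:a_i>0\}$. If $|B|\le1$, the equations are explicit. Otherwise Proposition 1 determines $P(\cdot|s_j)$ for two indices $j$, and these conditionals determine a positive $P$ up to scale.

Products of solutions of (18) are solutions, and the oscillation bound of Proposition 1 applies. Uniqueness thus gives (I) and (C).

Step 2: necessity of (18). Assume (C) and (I). By Proposition 7, Proposition 3 applies. For every $j$, the function $\log Q_j-\log P$ depends only on $s_j$. Taking mixed differences in a problem with cost $s_js_k$ gives $\tau_j=\tau_k=:\tau$.

In $E_i(0,1)$, every agent $j\ne i$ holds the normalized plan as its belief. Hence $w_{ji}=a_i$ for all $j\ne i$, where $a_i$ is the log-odds of that plan.

In any problem, $\log P+\tau C-\sum_ia_it_i$ now depends only on $s_j$, for every $j$. It is therefore constant. The marginal conditions give (18) with $u_i=e^{a_it_i}$.

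Step 3: the parameter ranges. In $E_i(0,1)$, the uniform distribution has log-odds $0$ and $\mu_i$ has log-odds $1$. Suppose $a_i\notin[0,1]$. Move the log-odds of $P$ to the nearest endpoint, keeping the total mass $\pi$ fixed.

The new plan lies between $P$ and the uniform vector of mass $\pi$, so it is a doubly stochastic image of $P$. It also lies between $P$ and $\pi\mu_i$, so it is the image of $P$ under a Markov matrix fixing $\mu_i$. The cost and the other marginals are unchanged. Thus (16) does not increase, which contradicts uniqueness.

Finally, $|a_1a_2|\le1$, so the argument following (15) gives $P\propto e^{-\tau C}$ in the problem $Y$ for agents $1,2$. If $\tau<0$, flipping one bit lowers the cost while preserving $R$ and all marginals. This again contradicts uniqueness. □

Axiom (I) forbids correlations between unrelated problems. The following version allows them.

- **(I′) Irrelevance.** For each $i$, writing cells as $(x,y)\in S_i\times S_{-i}$,
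$$\sum_{\tilde y}Q_i^{X\otimes\tilde X}(y,\tilde y\,|\,x,\tilde x)=Q_i^X(y|x),$$
and likewise for the second factor.

For a learner, (I′) says that data from an unrelated problem do not change the posterior on the present one. In individual choice, the analogous axiom admits mixtures of logit rules [Sandomirskiy et al., 2026a]. Admissibility removes such mixtures here.

**Theorem 9.** *Suppose a rule has positive beliefs and satisfies (C), (I′) and (A). Suppose that for each $i$ there is a problem in which $Q_i(y|x)$ depends on $x$. Then the rule satisfies (I), and so is a hierarchical transport rule.*

*Proof.* Fix $i$. If all sets of a problem $E$ other than the $i$-th are singletons, (I′) gives the product formula for agent $i$ in $X\otimes E$ and in $E\otimes X$. The claim in Proposition 3 used only this instance of (I), so it still holds.

In $X\otimes\tilde X$, fix $\tilde x$ and $y$. The cost is additively separable in $(x,\tilde y)$. By the claim, $Q_i^{X\otimes\tilde X}$ has rank one as a matrix in these two variables. Its row sums are $Q_i^X(x,y)\tilde\mu_i(\tilde x)$ by (I′). Therefore

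$$\omega=Q_i^{X\otimes\tilde X}\big/\big(Q_i^X\otimes Q_i^{\tilde X}\big)$$

does not depend on $x$. By symmetry it does not depend on $\tilde x$. Summing over $y$ and using (I′) gives

$$\sum_yQ_i^X(x,y)\big(\omega(y,\tilde y)-1\big)=0\qquad\text{for all }x,\tilde y.\tag{19}$$

Since $\omega$ depends only on the column, $\Box\log Q_i$ adds when rectangles are combined. Step 2 of Proposition 3 therefore still yields $\Box\log Q_i=-\tau_i\Box C$ on all rectangles. Thus $Q_i^X$ is a positive row and column scaling of $e^{-\tau_iC}$. The assumed dependence on $x$ forces $\tau_i\ne0$.

If $|S_i|\ge|S_{-i}|$, this matrix has independent columns for a dense set of costs. For those costs (19) gives $\omega=1$, and (C) extends this to all costs.

For general $X$, choose $E$ as above so that $E\otimes X$ has at least as many rows as columns. Then

$$Q_i^E\otimes Q_i^{X\otimes\tilde X}=Q_i^{E\otimes X\otimes\tilde X}=Q_i^E\otimes Q_i^X\otimes Q_i^{\tilde X}.$$

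Cancelling $Q_i^E$ proves (I). □

The last theorem concerns one learner and one teacher in one problem. Fix $\eta$, $\theta$ and a positive distribution $K$ on $\mathcal D\times\mathcal H$, their common ground. Call a profile *minimal* if no other profile $Q'$ makes $(K,Q_1',Q_2')$ a garbling of $(K,Q_1,Q_2)$ in the sense of Blackwell [1953]. That is, no Markov matrix fixes $K$ and sends $Q$ to a different profile. This is $K$-admissibility with zero cost.

**Theorem 10 (Replication).** *Let $Q$ be a positive profile for which neither $L$ nor $T$ equals the corresponding conditional of $K$. Then $Q^{\otimes n}$ is minimal for $(K^{\otimes n},\eta^{\otimes n},\theta^{\otimes n})$ for every $n$ if and only if $L$ and $T$ come from (2) with this $K$ and some $0<ab\le1$.*

*Proof.* Solutions of (2) are preserved by products. Identity (7), with $K_B=K$, holds for every Markov matrix fixing $K$ that sends $Q$ to a profile. It makes $z=Q/K$ constant along edges, so $QG=Q$. This proves sufficiency. For necessity, we use certificates for the powers of $Q$.

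Step 1: scaling form. Suppose $z_1$ has a nonzero minor on rows $d,d'$ and columns $h,h'$. In the second power, the rows $(d,d')$ and $(d',d)$ are ordered oppositely in the columns $(h,h')$ and $(h',h)$. This contradicts the order property. The same argument applies to $z_2$, so

$$\log z_1=t_1(d)+g_2(h),\qquad\log z_2=g_1(d)+t_2(h).$$

By assumption, neither $g_i$ is constant.

Let $\Gamma_i\subset\mathbb R^2$ be the group generated by differences of values of $(t_i,g_i)$. Every finite arithmetic progression in $\Gamma_1$ occurs, up to translation, among the rows of all sufficiently large powers. The same holds for $\Gamma_2$ and columns. By the tie property, $(0,y)\in\Gamma_i$ implies $y=0$.

Step 2: power laws. Take $(x_i,y_i)\in\Gamma_i$ with $x_i>0$. For any $n$, some power contains a grid indexed by $0\le k,l\le n$ on which

$$z_1\propto e^{kx_1+ly_2},\qquad z_2\propto e^{ky_1+lx_2}.$$

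Absorb the constants into the $\lambda_i$, and put $m_i=\sum_{k<n}e^{kx_i}(\lambda_i(k+1)-\lambda_i(k))>0$. Summing (8) along the two boundary routes gives

$$m_1+m_2e^{ny_1}\le\psi(n,n)-\psi(0,0)\le m_2e^{x_2}+m_1e^{x_1+ny_2}.$$

If $y_1>0>y_2$, this fails for large $n$, whatever the positive numbers $m_1,m_2$ are. By symmetry, $y_1y_2\ge0$.

Each group contains an element with $x_i>0$ and $y_i\ne0$. Hence the other group misses an open quadrant. A subgroup that spans $\mathbb R^2$ contains a lattice and meets every open quadrant, so each $\Gamma_i$ lies on a line. Thus $g_1=at_1$ and $g_2=bt_2$ up to constants, with $ab>0$.

Step 3: the upper bound. If $ab>1$, the open cone

$$\{\xi:\ \xi_1(\xi_1+b\xi_2)<0,\ \ \xi_2(a\xi_1+\xi_2)<0\}$$

contains $(1,-y\operatorname{sign}a)$ for $1/|b|<y<|a|$. It therefore meets the lattice $\mathbb Zx_1\times\mathbb Zx_2$. Choose two cells of some power whose $(t_1,t_2)$ values differ by such a lattice point. By the order property, both terms of (9) are negative, a contradiction.

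So $0<ab\le1$, and $Q$ has the form (4), which is (2). □

## 3 Additional Examples

### 3.1 Example Setup

Take $N=2$ and $\mathcal D=\mathcal H=\{0,1\}$, with cells listed as $00,01,10,11$. Consider the rule

$$L(h|d)\propto e^{-C(d,h)}\theta(h)^2,\qquad T(d|h)\propto e^{-C(d,h)}\eta(d)^2.$$

It satisfies (C) and (I). At zero cost it agrees with (2) for $a=b=2$, outside the allowed range.

### 3.2 Results

**Admissibility is needed.** For $C=0$ and $\eta=\theta=(1/3,2/3)$, this rule gives $Q_1=(1,4,2,8)/15$ and $Q_2=(1,2,4,8)/15$. The blur

$$G=\begin{bmatrix}0&1/2&1/2&0\\1/2&1/4&1/4&0\\1/2&1/4&1/4&0\\0&0&0&1\end{bmatrix}$$

sends both to $(3,2,2,8)/15$, which has the required marginals. The agents could have agreed exactly, at the same cost and with higher entropy.

**Independence is needed.** Minimize $\langle C,P\rangle+\sum P^2$ over couplings of $\eta$ and $\theta$. This rule is continuous, and it is admissible by Proposition 7. For uniform marginals and $C=\mathbf 1[d\ne h]$, its plan is diagonal. Hierarchical transport rules have positive beliefs, so it is not one of them.

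**Continuity is needed.** Select the optimal transport plan of largest entropy. A blur that preserves the marginals keeps this plan optimal and cannot lower its entropy, so (A) holds. An optimal plan of a product projects to optimal plans of the factors, so subadditivity of entropy gives (I). This discriminative rule is discontinuous at $C=0$.

**Finite recursive reasoning is inadmissible.** Start from $L_0\propto e^{-C}$, and alternate $T_n\propto\eta L_{n-1}$ and $L_n\propto\theta T_n$. For fixed $n\ge1$, the rule $(L_n,T_n)$ satisfies (C) and (I). At zero cost it gives $L_n=\theta$ and $T_n=\eta$. If it were admissible, Corollary 6 would force form (i) with $a=b=1$, and hence $Q_1=Q_2$ in every problem.

Take uniform marginals and $C=\mathbf 1[d\ne h]+h$. Relative to the kernel $e^{-\mathbf 1[d\ne h]}$, the log-odds of the successive scaling vectors are the iterates of $\varphi_{1/e}$ from (15), starting at $-1$. The equality $Q_1=Q_2$ requires an iterate to be fixed by $\varphi_{1/e}\circ\varphi_{1/e}$, hence to be $0$. This is impossible, because $\varphi_{1/e}$ is injective and fixes $0$.

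### 3.3 Sequential GBT: Bayes-Consistent Learners

In sequential GBT, observing $d$ replaces $\theta$ by $L(\cdot|d)$. Wang et al. [2023, Proposition 8] show that on the face $\epsilon_\theta=\infty$ this update is Bayes' rule for the likelihood $T$. The classification gives a converse.

**Corollary 11.** *A two-agent rule satisfying (C), (I) and (A) has $L(h|d)\propto\theta(h)T(d|h)$ in every problem if and only if it is given by (2) with $b=1$, $0\le a\le1$ and $\tau\in\mathbb R$.*

*Proof.* At zero cost, $T$ does not depend on $h$ in any form of Corollary 6, so Bayes' rule requires $L=\theta$. This excludes (iii) and forces $b=1$. In (i) it follows that $0<a\le1$. In (ii), Bayes' rule also forces $\tau'=0$, which is (2) with $a=0$. Conversely, for $b=1$ the normalized plan in (2) equals $\theta(h)T(d|h)$. □

For each $\tau>0$, these learners form exactly the segment of the cube from Bayesian to cooperative inference.
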